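# Dimension-Free Sampling of Stochastic Differential Equations at Arbitrarily High Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many drift evaluations are needed to sample from a stochastic differential equation in $\mathbb R^d$ with additive Brownian or $\alpha$-stable noise, $1<\alpha\le2$. Raj, Şimşekli and Rudi proposed that smoothness of order $\beta$ can overcome the curse of dimensionality without convexity, with a cost exponent of order $d/\beta$. We show that $d$ can be removed from both the exponent and the constant. Suppose that the noise, the drift and its first $\beta$ derivatives have unit size.

(a) If the noise is well conditioned or the drift is reversible, a sample with Wasserstein error $\varepsilon$ costs $O(\varepsilon^{-\alpha/\beta})$ evaluations of the drift and its vector–Jacobian product, uniformly in $d$.

(b) For mean-field and locally interacting systems, total variation error $\varepsilon$ at time $T$ costs $T(dT/\varepsilon)^{O(1/\beta)}$ evaluations. No convexity or mixing is assumed, and a dimension exponent of order $1/\beta$ is unavoidable.

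(c) Some condition on the noise is necessary. Over all noise covariances of unit trace, the optimal dimension-free cost is $\Theta(\varepsilon^{-2\alpha/(\alpha+4)})$ for every $\beta\ge2$. This barrier applies to all adaptive randomized algorithms.

## 1 Introduction

Stochastic differential equations (SDEs) with many coordinates describe interacting particles, spin systems and many algorithms of statistics and machine learning. To sample the state at a given time, one can simulate a path or solve the Fokker–Planck equation. Simple path methods need one drift evaluation per step in any dimension, but they converge slowly however smooth the drift is. Fokker–Planck methods profit from smoothness, but they must resolve a function of $d+1$ variables.

Raj, Şimşekli and Rudi [1] took the second route. When the solution is a sum of squares of $\beta$-times differentiable functions, they obtain a positive semi-definite (PSD) model with residual $\varepsilon$ and dimension about $\varepsilon^{-(d+1)/(\beta-\alpha)}$. They conclude that smoothness may replace convexity as a remedy for high dimension. However, this exponent is small only when $\beta$ is large compared with $d$, and the constants depend on $d$.

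Our goal is to decide whether smoothness helps when $\beta$ is fixed and $d$ is arbitrary, with assumptions on the drift rather than on the solution. There are three difficulties: (i) a high-order Taylor step contracts derivative tensors with iterated integrals whose rank grows with $d$, (ii) extrapolation uses negative weights and so does not produce samples, and (iii) matching moments does not imply Wasserstein closeness uniformly in the dimension.

Our approach uses transformations that preserve the Gaussian measure. One step of the SDE is approximately a Gaussian vector plus a small polynomial in many other Gaussian vectors. A nonlinear rotation replaces the lowest-order expensive term of this polynomial by a cheap one, and changes only terms of higher order. Repeating this a bounded number of times gives a cheap step with almost the same law. Every estimate uses operator norms, so the dimension never appears.

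**Contributions:**

- We construct samplers of arbitrarily high Wasserstein order whose error constants and number of queries per step do not depend on $d$ (**Theorem 1**).
- We deduce total variation guarantees over long horizons. The exponent of $d$ tends to zero, and that of $T$ to one, as the drift gets smoother (**Corollary 1**). Exponents of order $1/\beta$ are necessary (**Theorem 2**).
- For ill-conditioned noise we prove a sharp order barrier of $1/2+2/\alpha$, which is $3/2$ for Brownian motion (**Theorem 3 and Corollary 2**).

Thus the benefit of smoothness is limited by the conditioning of the noise, and not by the dimension. The proofs are in the appendix.

## 2 Related Work

**PSD models:** The method of [1] combines the density models of [2] with the sampler of [3]. We address the same sampling problem, but we do not represent the density.

**High-order schemes:** Stochastic Taylor schemes are treated in [4]. The closest work to Theorem 1 is that of Davie [5], who reaches arbitrary Wasserstein order for nondegenerate diffusions. The idea of replacing iterated integrals by polynomials in Gaussian variables, and then coupling, is his. His cost and constants depend on the dimension. The schemes of [6] have arbitrary weak order but use signed weights. For stable noise, see [7] for the Euler scheme and [8] for jump-adapted grids.

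**Exact simulation and Langevin Monte Carlo:** Blanchet, Jin and Liu [9] simulate diffusions exactly at finite expected cost, with constants that depend on $d$. For log-concave targets, randomized and higher-order methods [10, 11] reduce the power of $d$, and path-space rejection reaches $d^{1/5}$ under a regularity condition on the Hessian [12]. The preprint [13] obtains $d^{\delta}$ queries, for every $\delta>0$, for well-conditioned log-concave targets. These results need fewer derivatives than ours, but concern the equilibrium law of a convex potential. We treat the law at a given time, for non-convex and non-gradient drifts, and allow stable noise.

**Lower bounds:** The barriers of [14, 15] concern the approximation of the solution driven by a given Brownian path. Theorem 3 asks only for closeness in law and places no restriction on how noise is generated. Hiding an instance behind a random isometry is standard in optimization [16]. Theorem 2 is an application of Bakhvalov's argument for integration [17].

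**Tools:** Our diagrams are related to the exotic forests of Laurent and Vilmart [18]. Divergence-free fields built from antisymmetric operators are classical in Gaussian analysis [19]. Replacing traces by random probes is associated with Hutchinson [20].

## 3 Notations and Background

**Notation:** We fix a norm $\|\cdot\|$ on $\mathbb R^d$ and write $|\cdot|$ for Euclidean norms. For a random vector, $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$. The Wasserstein distance for $\|\cdot\|$ is $\mathbb W_p$, and the total variation distance is $\mathrm{TV}$. Applied to random vectors, they refer to the laws. Unless stated otherwise, $c,C>0$ depend only on $\alpha$ and $\beta$.

### 3.1 Brownian and Stable SDEs

We consider
$$dX_t=\mu(X_t,t)\,dt+\sigma\,dL_t,\qquad X_0=x_0,\tag{1}$$
where $\sigma$ is invertible and $\mathbb E e^{iu\cdot L_t}=e^{-t|u|^\alpha}$ with $1<\alpha\le2$. We use the representation $L_t=W_{S_t}$. Here $W$ is a Brownian motion and the *clock* $S$ is an independent subordinator with $\mathbb Ee^{-\lambda S_t}=e^{-t(2\lambda)^{\alpha/2}}$. For $\alpha=2$, $S_t=2t$. Both $\mathbb ES_1^{1/2}$ and $\mathbb ES_1^{-1/2}$ are finite.

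Let $\Sigma=\sigma\sigma^\top$ and $\gamma=\mathcal N(0,\Sigma)$. The measure $\gamma$ is the standard Gaussian for the inner product $\langle u,w\rangle=u^\top\Sigma^{-1}w$. The adjoint of a matrix $B$ for this inner product is $B^\dagger=\Sigma B^\top\Sigma^{-1}$.

### 3.2 Query Model

A sampler is a randomized adaptive algorithm in exact real arithmetic that knows everything except $\mu$. A *query* $(x,t,w)$ returns $\mu(x,t)$ and $D\mu(x,t)^\top w$, as one pass of reverse-mode differentiation does.

For $i+j<\beta$, the derivative $\partial_t^iD^j\mu(x,t)[u_1,\dots,u_j]$ and its transposes are limits of difference quotients that use at most $2^\beta$ queries. Under Assumption 1 below, the convergence is uniform in $(x,t)$ and in unit directions. The spacing can be made arbitrarily small at no cost in queries, so we treat these derivatives as exact.

## 4 Sampling from SDEs with Smooth Drift

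**Assumption 1.** For an integer $\beta\ge2$, the drift is $\beta$ times continuously differentiable on $\mathbb R^d\times[0,\infty)$, and
$$\|\partial_t^iD^j\mu(x,t)[u_1,\dots,u_j]\|\le\|u_1\|\cdots\|u_j\|\qquad(i,j\ge0,\ i+j\le\beta).$$
Moreover, $\mathbb E\|G\|^2\le1$ for $G\sim\gamma$.

The bounds equal to one fix the unit of time. If they are instead $A$ and $\lambda^2$, then $X_{t/\theta}$ satisfies Assumption 1 for $\theta\ge\max(1,A,\lambda^\alpha)$.

**Assumption 2.** There is $\kappa\ge1$ such that, for $j\ge1$ and $i+j<\beta$, every matrix $B=\partial_t^iD^j\mu(x,t)[u_1,\dots,u_{j-1},\cdot]$ satisfies
$$\|B^\dagger w\|\le\kappa\|w\|\|u_1\|\cdots\|u_{j-1}\|.$$

**Proposition 1.** *Under Assumption 1, Assumption 2 holds in the following cases.*

1. *The norm is Euclidean and $\kappa$ is the condition number of $\Sigma$.*
2. *The drift is reversible, meaning $\mu=-\Sigma\nabla\phi$, and $\kappa=1$. The norm is arbitrary.*
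3. *The norm is the maximum norm, $\Sigma$ is a multiple of the identity, and $\kappa=1$, provided each tensor $(\partial_t^i\partial_{l_1}\cdots\partial_{l_j}\mu_{l_0})$ has absolute sum at most one whenever one of $l_0,\dots,l_j$ is held fixed.*

These follow, respectively, from $\|B^\top\|=\|B\|$, from $B^\dagger=B$, and from $B^\dagger=B^\top$ with the triangle inequality. Up to the unit of time, the third case covers finite-range lattice systems and mean-field particle systems whose interactions are bounded with bounded derivatives.

### 4.1 Dimension-Free Sampling

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $T\le1$. For every integer $n\ge\kappa^2$ there is a sampler that makes at most $Cn$ queries and whose output $\hat X$ satisfies*
$$\mathbb W_1(\hat X,X_T)\le Cn^{-\beta/\alpha}.$$
*For the Euclidean norm, the bound improves to $Cn^{-\beta/\alpha-1/2}$.*

*If $\beta=2$, neither Assumption 2 nor $n\ge\kappa^2$ is needed. If $\beta=2$ or the drift is reversible, only values of $\mu$ are used.*

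The constant does not depend on $d$, $\sigma$, $x_0$ or the norm.

The mechanism is visible for $Y=g+Bz$, with $g,z\sim\gamma$ independent and $B$ small. The flow of the field $(-Bz,B^\dagger g)$ preserves the law of $(g,z)$. It turns $Y$ into $g+\frac12BB^\dagger g$ plus terms of third order, so $z$ has disappeared up to that order. Appendix A extends this to polynomial perturbations and to every order.

**Sampling method.** Put $\ell=n^{-1/\alpha}$.

**Step 1:** Draw the clock $S$ and define a grid by $t_0=0$ and
$$t_{i+1}=\min\Big\{t_i+\tfrac1n,\ \inf\{t>t_i:S_t-S_{t_i}\ge\ell^2\},\ T\Big\}.\tag{2}$$

**Step 2:** On each interval, replace $\mu$ by its Taylor polynomial at the current point. The increment is then approximately a polynomial in the noise path. Draw its compressed version (Theorem 4), which uses a bounded number of Gaussian vectors and queries.

**Step 3:** Add a one-point estimate of the Taylor remainder, taken at a uniformly random time. Add the jump of $\sigma L$ at the end of the interval.

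The scalar coefficients in Step 2 depend on neither $\mu$ nor $d$. For Brownian noise they can be taken to be fixed polynomials in the square root of the step size. The whole method then uses $O(n)$ queries, Gaussian vectors, vector operations and products with $\Sigma^{\pm1}$. For $\alpha<2$ the coefficients depend on the path of $S$, and we do not bound the scalar work needed to compute them.

Let $\Lambda=\max\{1,\sup_{\|u\|\le1}|\sigma^{-1}u|\}$.

**Corollary 1 (Total variation at any time).** *Under Assumptions 1 and 2, for every integer $T\ge1$ and $\varepsilon\in(0,1)$, one can achieve $\mathrm{TV}(\hat X,X_T)\le\varepsilon$ with*
$$CT\Big(\kappa^2+(\Lambda T/\varepsilon)^{(\alpha+1)/\beta}\Big)$$
*queries.*

**Remark.** For an equation $dX=b\,dt+dL$ with standard noise, this gives $CT(dT/\varepsilon)^{O(1/\beta)}$ queries in two settings.

- *Mean-field scaling.* Suppose $\partial_t^iD^jb$ has Euclidean operator norm at most $d^{(1-j)/2}$. Then $X/\sqrt d$ satisfies the assumptions with $\kappa=1$ and $\Lambda=\sqrt d$.
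- *Summable interactions.* Suppose $b$ satisfies the tensor bounds of Proposition 1(3) for $i+j\le\beta$. A standard Gaussian vector has maximum norm of order $\sqrt{\log 2d}$, so a logarithmic change of the time unit suffices.

The choice of norm matters. With standard noise and only unit Euclidean derivative bounds, the change of time unit costs a factor $d^{\alpha/2}$.

### 4.2 Limits of Dimension-Free Sampling

In this subsection the norm is Euclidean, $x_0=0$ and $T=1$. Both lower bounds hold even if each query returns the full Jacobian.

**Theorem 2.** *Let $\sigma=I/\sqrt d$ and $d\ge Cn^{2\beta+1}$. For every sampler making at most $n$ queries, some drift satisfying Assumption 1 gives*
$$\mathbb W_1(\hat X,X_1)\ge cn^{-\beta-1/2}\qquad\text{and}\qquad\mathrm{TV}(\hat X,X_1)\ge1/16.$$

In the mean-field scaling, the optimal exponents of $1/\varepsilon$ in Theorem 1 and of $d$ in Corollary 1 are therefore $\Theta(1/\beta)$. The next theorem shows that Assumption 2 cannot be dropped.

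**Theorem 3.** *For every $\beta\ge2$ and $n\ge1$ there are $d\le Cn^{3+4/\alpha}$ and a diagonal $\Sigma$, with trace one and condition number at most $Cn^{2+4/\alpha}$, with the following property. For every sampler making at most $n$ queries, some time-independent $C^\infty$ drift satisfying Assumption 1 gives*
$$\mathbb W_1(\hat X,X_1)\ge cn^{-1/2-2/\alpha}.$$

Let $N(\varepsilon,\kappa)$ be the least number of queries that achieves $\mathbb W_1$ error $\varepsilon$ under Assumption 1, in every dimension and for every $\Sigma$ of condition number at most $\kappa$. We combine Theorems 2 and 3 with Theorem 1, applied at smoothness $\beta$ and at smoothness $2$.

**Corollary 2.** *For $\varepsilon\le c$ and $1\le\kappa\le\infty$,*
$$N(\varepsilon,\kappa)\ge c\Big(\min\big\{\kappa^{\frac{\alpha}{2\alpha+4}},\varepsilon^{-\frac{2\alpha}{\alpha+4}}\big\}+\varepsilon^{-\frac2{2\beta+1}}\Big),$$
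$$N(\varepsilon,\kappa)\le C\Big(\min\big\{\kappa^2,\varepsilon^{-\frac{2\alpha}{\alpha+4}}\big\}+\varepsilon^{-\frac{2\alpha}{2\beta+\alpha}}\Big).$$
*In particular, $N(\varepsilon,\infty)=\Theta(\varepsilon^{-2\alpha/(\alpha+4)})$ for every $\beta\ge2$. For Brownian noise this is $\Theta(\varepsilon^{-2/3})$.*

## 5 Conclusion

A smooth drift allows sampling at arbitrarily high order, with a number of queries independent of the dimension, when the noise is well conditioned or the drift is reversible. For general noise, derivatives beyond the second give no improvement that is uniform in the dimension.

Several questions remain. For well-conditioned noise, our upper and lower exponents differ by a factor of at most $\alpha$, and the sharp power of $\kappa$ is open. We do not know whether vector–Jacobian products are necessary for non-reversible drifts. Finally, our constants grow quickly with $\beta$, and we have not studied finite precision.

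## References

[1] A. Raj, U. Şimşekli, A. Rudi. Efficient sampling of stochastic differential equations with positive semi-definite models. arXiv:2303.17109, 2023.

[2] A. Rudi, C. Ciliberto. PSD representations for effective probability models. NeurIPS, 2021.

[3] U. Marteau-Ferey, F. Bach, A. Rudi. Sampling from arbitrary functions via PSD models. AISTATS, 2022.

[4] P. Kloeden, E. Platen. *Numerical Solution of Stochastic Differential Equations*. Springer, 1992.

[5] A. M. Davie. Pathwise approximation of stochastic differential equations using coupling. Preprint, University of Edinburgh.

[6] A. Alfonsi, V. Bally. A generic construction for high order approximation schemes of semigroups using random grids. *Numer. Math.*, 2021.

[7] M. Fitoussi, B. Jourdain, S. Menozzi. Weak well-posedness and weak discretization error for stable-driven SDEs with Lebesgue drift. arXiv:2405.08378, 2024.

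[8] A. Kohatsu-Higa, P. Tankov. Jump-adapted discretization schemes for Lévy-driven SDEs. *Stochastic Process. Appl.*, 2010.

[9] J. Blanchet, J. Jin, H. Liu. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330, 2026.

[10] R. Shen, Y. T. Lee. The randomized midpoint method for log-concave sampling. NeurIPS, 2019.

[11] W. Mou, Y.-A. Ma, M. Wainwright, P. Bartlett, M. Jordan. High-order Langevin diffusion yields an accelerated MCMC algorithm. *JMLR*, 2021.

[12] F. Chen, S. Chewi, A. Rakhlin, M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026.

[13] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

[14] J. M. C. Clark, R. J. Cameron. The maximum rate of convergence of discrete approximations for stochastic differential equations. In *Stochastic Differential Systems*, Springer, 1980.

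[15] Y. Cao, J. Lu, L. Wang. Complexity of randomized algorithms for underdamped Langevin dynamics. *Commun. Math. Sci.*, 2021.

[16] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[17] N. S. Bakhvalov. On the approximate calculation of multiple integrals. 1959. English translation in *J. Complexity*, 2015.

[18] A. Laurent, G. Vilmart. Exotic aromatic B-series for the study of long time integrators for a class of ergodic SDEs. *Math. Comp.*, 2020.

[19] Y. Hu, A. S. Üstünel, M. Zakai. Tangent processes on Wiener space. *J. Funct. Anal.*, 2002.

[20] M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.*, 1989.

[21] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[22] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

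[23] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

# Appendix

## A Compression of Gaussian Polynomials

### A.1 Useful Results

We write $\partial_v$ for differentiation along a vector field $v$. On a Euclidean space, call $v$ *admissible* if, in orthonormal coordinates,
$$v_I(\xi)=\sum_J\big(\Omega_{IJ}(\xi)\xi_J-\partial_J\Omega_{IJ}(\xi)\big)\tag{3}$$
for an antisymmetric matrix $\Omega$ with polynomial entries. Admissible fields form a vector space.

**Lemma 1.** *Let $\xi$ be standard Gaussian, $v$ admissible, and $Y(\xi)$ an $\mathbb R^d$-valued polynomial. For $k\ge1$,*
$$\mathbb W_2\Big(Y,\ \sum_{l<k}\frac{\partial_v^lY}{l!}\Big)\le\frac{\|\partial_v^kY\|_2}{k!}.$$

*Proof.* Let $\rho$ be the Gaussian density. Let $\chi$ be smooth, compactly supported and equal to one near the origin. Define $v_r$ by (3) with $\Omega^r=\chi(\cdot/r)\Omega$ in place of $\Omega$.

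Then $\rho\,(v_r)_I=-\sum_J\partial_J(\rho\,\Omega^r_{IJ})$, so antisymmetry gives $\operatorname{div}(\rho v_r)=0$. The flow $\Psi_t$ of $v_r$ exists for all times and preserves the Gaussian measure. Hence $Y\circ\Psi_1$ has the law of $Y$. By Taylor's formula,
$$Y\circ\Psi_1=\sum_{l<k}\frac{\partial_{v_r}^lY}{l!}+\int_0^1\frac{(1-t)^{k-1}}{(k-1)!}(\partial_{v_r}^kY)\circ\Psi_t\,dt.$$
By invariance, the integral has $L^2$ norm at most $\|\partial_{v_r}^kY\|_2/k!$.

As $r\to\infty$, $\partial_{v_r}^lY\to\partial_v^lY$ pointwise, with a polynomial bound uniform in $r\ge1$. Dominated convergence finishes the proof. ∎

**Trees.** Fix a finite set of multilinear forms on $\mathbb R^d$, called *vertices*, each with between $1$ and $\beta$ slots. Choosing one slot as the output turns a vertex, through $\langle\cdot,\cdot\rangle$, into an $\mathbb R^d$-valued multilinear map of its other slots. Assume that all these maps have norm at most $\eta\le1$ with respect to $\|\cdot\|$.

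A *tree of degree $q$* is a multilinear map $\mathsf T$ obtained by composing $q$ such maps. The identity is the tree of degree zero. For $q\ge1$, a tree has at most $q\beta$ inputs and norm at most $\eta^q$.

Transposing a tree in any input, according to
$$\langle w,\mathsf T(u,\dots)\rangle=\langle u,\mathsf T'(w,\dots)\rangle,$$
gives a tree $\mathsf T'$ of the same degree. Indeed, this only changes the output slots of the vertices on the path from that input to the output.

**Diagrams.** Let $\xi=(\xi_1,\dots,\xi_M)$ have independent entries of law $\gamma$. It is standard Gaussian in $\mathbb R^M\otimes\mathbb R^d$, with $\langle\cdot,\cdot\rangle$ on the second factor. Write $\xi(a)=\sum_i a_i\xi_i$, let $e$ be the first basis vector of $\mathbb R^M$, and put $g=\xi(e)$.

A *diagram* is obtained from a tree as follows. Some inputs are grouped into disjoint pairs. Each pair is filled with its own independent vector of law $\gamma$, and the expectation over these vectors is taken. Every remaining input is *open* and is filled with some $\xi(a)$, whose *label* $a$ satisfies $|a|\le1$.

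An *expression* of degree $q$ is a finite sum $\sum c_\iota\mathsf D_\iota$ of diagrams of degree $q$. A *field* of degree $q$ is a finite sum $\sum c_\iota\,a_\iota\otimes\mathsf D_\iota$ with $|a_\iota|\le1$. In both cases, the *mass* is $\sum|c_\iota|$.

We use two facts, in which $C_q$ depends only on $q$ and $\beta$.

**(F1)** An expression $u$ of degree $q$ satisfies $\|u\|_2\le C_q\eta^q\operatorname{mass}(u)$.

Indeed, each pair contributes at most $\mathbb E\|G\|^2\le1$. For the open inputs, use Hölder's inequality and the Gaussian moment comparison $\|G\|_p\le C_p\|G\|_2$, which holds in every normed space [21].

**(F2)** If $u$ is an expression of degree $q$ and $v$ a field of degree $q'$, then $\partial_vu$ is an expression of degree $q+q'$ and mass at most $C_q\operatorname{mass}(u)\operatorname{mass}(v)$.

This follows from the product rule and $\partial_{a\otimes\mathsf D}\,\xi(a')=(a\cdot a')\mathsf D$. Substituting a diagram into an open input gives a diagram.

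**Lemma 2.** *Let $u$ be an expression of degree $q$. Then $\mathbb E[u\mid g]$ is an expression of degree $q$ whose open inputs all contain $g$, and*
$$u-\mathbb E[u\mid g]=\partial_vg$$
*for an admissible field $v$ of degree $q$. Both have mass at most $C_q\operatorname{mass}(u)$.*

*Proof.* By linearity, consider one diagram $\mathsf D$ with labels $a_1,\dots,a_p$. We argue by induction on $p$.

Split each label into its components along $e$ and orthogonal to $e$. At the cost of a factor $2^p$ in mass, each label is then either equal to $e$ or orthogonal to it. If all labels equal $e$, including the case $p=0$, take $v=0$. Otherwise, assume $a_1\perp e$.

Write $\mathsf D=B\,\xi(a_1)$, where the matrix $B$ is obtained by leaving the first open input empty. Let $\mathsf D'=B^\dagger g$, which is a diagram built on the transposed tree. For $l\ge2$, let $\mathsf D_{1l}$ and $\mathsf D'_{1l}$ be obtained by pairing the open inputs $1$ and $l$.

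The operator
$$\Omega=(ea_1^\top)\otimes B-(a_1e^\top)\otimes B^\dagger$$
is antisymmetric. Let $(f_b)$ be an orthonormal basis of $\mathbb R^d$ for $\langle\cdot,\cdot\rangle$. Since $\sum_bf_bf_b^\top=\Sigma$,
$$\sum_b(\partial_{a_1\otimes f_b}B)f_b=\sum_{l\ge2}(a_1\cdot a_l)\mathsf D_{1l}.$$
The same computation applies to $B^\dagger$. Hence (3) gives
$$v=e\otimes\Big(\mathsf D-\sum_{l\ge2}(a_1\cdot a_l)\mathsf D_{1l}\Big)-a_1\otimes\Big(\mathsf D'-\sum_{l\ge2}(e\cdot a_l)\mathsf D'_{1l}\Big).$$
This is an admissible field of degree $q$ and mass at most $2p$. Because $a_1\perp e$,
$$\mathsf D=\partial_vg+\sum_{l\ge2}(a_1\cdot a_l)\mathsf D_{1l}.$$

The directions $a_1\otimes f_b$ leave $g$ unchanged. Gaussian integration by parts in these directions therefore gives $\mathbb E[\partial_vg\mid g]=0$. Each $\mathsf D_{1l}$ has $p-2$ open inputs, so the induction hypothesis completes the proof. ∎

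### A.2 Compression Result

**Theorem 4.** *Let $k\ge2$, $M\ge k\beta$, and $Y=g+F_1+\dots+F_m$, where $F_q$ is an expression of degree $q$ and mass at most $K$. Then there is $\tilde Y$ such that*
$$\mathbb W_2(Y,\tilde Y)\le C\eta^k,$$
*and $\tilde Y-g$ is a linear combination of at most $C$ trees of degree less than $k$, each evaluated at vectors among $\xi_1,\dots,\xi_{k\beta}$.*

*Here $C$ depends only on $k,\beta,m,K$ and the number of vertices. The coefficients are bounded by $C$ and depend on neither $d$ nor the values of the vertices.*

*Proof.* By (F1), terms of degree at least $k$ can be discarded at a cost $C\eta^k$. We now treat $q=1,\dots,k-1$ in turn. Write the current polynomial as $Y=g+\sum_{j<k}F_j$.

By Lemma 2, $\mathbb E[F_q\mid g]$ is a combination, of bounded mass, of diagrams whose open inputs all contain $g$. There are only boundedly many such diagrams, so we collect equal terms. In each one, omit the expectation and fill the pairs with distinct vectors $\xi_2,\xi_3,\dots$. The resulting expression $\tilde F_q$ has the required form, and
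$$\mathbb E[\tilde F_q\mid g]=\mathbb E[F_q\mid g].$$

Lemma 2, applied to $\tilde F_q-F_q$, gives an admissible field $v$ of degree $q$ and bounded mass with $\partial_vg=\tilde F_q-F_q$. Replace $Y$ by $\sum_{l<k}\partial_v^lY/l!$. Every term of $\partial_v^kY$ has degree at least $k$. By Lemma 1, (F1) and (F2), the replacement costs at most $C\eta^k$ in $\mathbb W_2$.

By (F2), the terms of degree less than $q$ are unchanged, and the term of degree $q$ becomes $F_q+\partial_vg=\tilde F_q$. The higher terms have bounded degree and mass. Discard those of degree at least $k$ and continue.

After $k-1$ stages, every term has the required form. The coefficients were computed using only the shapes of the diagrams, their coefficients and inner products of their labels. ∎

## B Error of the Sampler

### B.1 Useful Results

By self-similarity and the strong Markov property, the rescaled lengths $n(t_{i+1}-t_i)$ in (2), before truncation at $T$, are i.i.d. in $(0,1]$. Their law does not depend on $n$. By Hoeffding's inequality, the grid has more than $Cn$ intervals with probability at most $e^{-cn}$.

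On that event the sampler returns $x_0+\sigma L_T$, which is within distance one of $X_T$. This adds at most $e^{-cn}$ to the error. From now on we condition on a clock outside that event.

Fix one interval and a starting point $x$. Shift time so that the interval is $[0,h]$, where $h\le1/n\le\ell$. For $t<h$, let $Z_t$ be the increment of $\sigma L$ since the start, and let $Z_h$ be its left limit. The clock increment before the final jump is some $\nu\in(0,\ell^2]$. The exact increment before that jump solves
$$U_t=Z_t+\int_0^t\mu(x+U_s,s)\,ds,$$
and $\|Z_t\|_p+\|U_t\|_p\le C_p\ell$.

Let $P(u,t)$ be the Taylor polynomial of $\mu(x+u,t)$ at $(0,0)$ of total degree $\beta-1$. The remainder $R(u,t)=\mu(x+u,t)-P(u,t)$ satisfies
$$\begin{aligned}\|R(u,t)\|&\le(\|u\|+t)^\beta,\\ \|R(u,t)-R(u',t)\|&\le(\|u\|+\|u'\|+t)^{\beta-1}\|u-u'\|.\end{aligned}\tag{4}$$

Take $k=2\beta+4$ and $M\ge\max(k\beta,n^{2\beta+2})$. Define $\bar Z_t$ as $Z_t$, with the elapsed clock rounded down to a multiple of $\nu/M$. Then $\|Z_t-\bar Z_t\|_4\le C\ell^\beta/n$. Set
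$$U^0_t=\bar Z_t,\qquad U^{r+1}_t=\bar Z_t+\int_0^tP(U^r_s,s)\,ds,$$
$$Y=Z_h+\int_0^hP(U^\beta_t,t)\,dt,\qquad\hat U_t=Z_t+t\mu(x,0).$$

**Lemma 3.** *Uniformly in $x$,*
$$\Big\|U_h-Y-\int_0^hR(\hat U_t,t)\,dt\Big\|_2\le Ch\ell^\beta/n.$$

*Proof.* Since $P$ has bounded degree and coefficients, induction gives $\|U^r_t\|_p\le C_p\ell$ for $r\le\beta$ and all $p$. Let $e_r=\sup_t\|U_t-U^r_t\|_4$. The drift is $1$-Lipschitz in space, so (4) gives
$$e_0\le C/n,\qquad e_{r+1}\le e_r/n+C\ell^\beta/n.$$
As $n^{-\beta}\le\ell^\beta$, it follows that $e_\beta\le C\ell^\beta/n$.

Next,
$$U_h-Y=\int_0^h\big(\mu(x+U_t,t)-\mu(x+U_t^\beta,t)\big)\,dt+\int_0^hR(U^\beta_t,t)\,dt.$$
The first integral has $L^2$ norm at most $he_\beta$.

Also $\|U_t-\hat U_t\|_4\le Ch\ell$, and hence $\|U^\beta_t-\hat U_t\|_4\le C\ell/n$. By (4) and Hölder's inequality,
$$\|R(U^\beta_t,t)-R(\hat U_t,t)\|_2\le C\ell^\beta/n.$$
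Integrating over $t$ proves the claim. ∎

**Lemma 4.** *Under the hypotheses of Theorem 1, at most $C$ queries suffice to draw $\tilde Y$ with $\mathbb W_2(Y,\tilde Y)\le Ch\ell^\beta/n$.*

*Proof.* Take as vertices the forms
$$h\,\big\langle w,\partial_t^iD^j\mu(x,0)[u_1,\dots,u_j]\big\rangle,\qquad i+j<\beta.$$
By Assumptions 1 and 2, we may take $\eta=\kappa h$. Since $\kappa^2\le n\le1/h$, we have $\eta\le\sqrt h$.

After an orthogonal change of coordinates in $\mathbb R^M$, we can write $Z_h=\sqrt\nu\,g$ and $\bar Z_t=\sqrt\nu\,\xi(a_t)$. Here $|a_t|\le1$, and $a_t$ takes finitely many values.

Expand $Y-Z_h$ by multilinearity. This gives a bounded number of integrals of trees of bounded degree. A tree with $q$ vertices is integrated over a subset of $[0,h]^q$, with a weight at most one. Move one factor $h$ into each vertex. If the tree has $p$ inputs, its integral is then $\nu^{p/2}$ times an expression of mass at most one.

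The terms with $p=0$ sum to a deterministic vector $y_0$, which costs $C$ queries. Since $\nu\le1$,
$$Y=y_0+\sqrt\nu\,(g+F_1+\dots+F_m),$$
where $m$ and the masses are bounded in terms of $\beta$. Theorem 4 gives a vector $\tilde Y$ that costs $C$ queries and satisfies
$$\mathbb W_2(Y,\tilde Y)\le Ch^{k/2}=Ch^{\beta+2}\le Ch\ell^\beta/n.$$

For a reversible drift, $B^\dagger=B$, so all vertex maps can be computed from values of $\mu$.

If $\beta=2$, then $P$ is affine. By linearity, $Y=y_0+\sum_{q\le3}D\mu(x,0)^q\,\xi(b_q)$ for known $b_q\in\mathbb R^M$. This can be drawn exactly, without Theorem 4 or any transpose. ∎

### B.2 Final Error Bound (Proof of Theorem 1)

On each interval, the sampler moves from $x$ to
$$x+\tilde Y+hR(\hat U'_\tau,\tau)+(\text{final jump of }\sigma L).$$
Here $\tau$ is uniform on $[0,h]$ and $\hat U'$ is a copy of $\hat U$. Given $S$ and $x$, these are independent of each other, of $\tilde Y$ and of the jump. A step costs $C$ queries.

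Let $\hat X_i$ be the iterates and $\Delta_i=X_{t_i}-\hat X_i$. We couple the sampler and the SDE step by step. Given the past, construct $Y$ from the true noise and the point $x=\hat X_i$. Draw $\tilde Y$ from its conditional law given $Y$ in an optimal coupling, using fresh randomness. Optimal couplings can be chosen measurably in their marginals [22, Corollary 5.22]. Use the same final jump in both processes.

Consider the two exact solutions started at $X_{t_i}$ and $\hat X_i$ with the same noise. By Gronwall's inequality, their difference changes by at most $2h_i\|\Delta_i\|$ during a step of length $h_i$. Lemmas 3 and 4 therefore give
$$\Delta_{i+1}=\Delta_i+\Gamma_i+E_i,\qquad\|E_i\|_2\le2h_i\|\Delta_i\|_2+Ch_i\ell^\beta/n,$$
where
$$\Gamma_i=\int_0^{h_i}R(\hat U_t,t)\,dt-h_iR(\hat U'_\tau,\tau).$$
The vector $\Gamma_i$ has mean zero given the past, and $\|\Gamma_i\|_2\le Ch_i\ell^\beta$ by (4).

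Since $\sum h_i\le1$, the discrete Gronwall inequality yields
$$\max_i\|\Delta_i\|_2\le C\Big(\ell^\beta/n+\max_i\Big\|\sum_{j<i}\Gamma_j\Big\|_2\Big).$$
For any norm, the last term is at most $C\ell^\beta$. For the Euclidean norm, the $\Gamma_j$ are orthogonal, so it is at most $C\ell^\beta(\sum h_j^2)^{1/2}\le C\ell^\beta n^{-1/2}$. Averaging over $S$ and adding $e^{-cn}$ proves the theorem. ∎

**Fixed coefficients for Brownian noise.** For $\alpha=2$, rescaling time to $[0,1]$ makes the labels in Lemma 4 independent of $h$. The coefficients of the $F_q$ are then polynomials in $(h,\sqrt\nu)$. The operations in Theorem 4 are polynomial in these coefficients. Hence the final coefficients are polynomials of bounded degree, bounded on $[0,1]^2$ uniformly in $M$.

Pass to a subsequence along which these finitely many polynomials converge as $M\to\infty$. Both $Y$ and $\tilde Y$ converge in $\mathbb W_2$, and Lemmas 3 and 4 hold in the limit with $\bar Z=Z$. Since $\nu=2h$, this gives the fixed scheme described after Theorem 1.

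### B.3 Proof of Corollary 1

Let $f$ be smooth with bounded derivatives and $|f|\le1$. Gaussian integration by parts, conditional on $S$, gives
$$|\partial_w\,\mathbb Ef(y+\sigma L_r)|\le|\sigma^{-1}w|\,\mathbb ES_r^{-1/2}\le C\Lambda\|w\|r^{-1/\alpha}.\tag{5}$$

Start (1) at $x$, shift time to zero, and put $\mu_0=\mu(x,0)$. For $\tau\le1$, let
$$u_t(y)=\mathbb Ef\big(y+(\tau-t)\mu_0+\sigma L_{\tau-t}\big).$$
Itô's formula gives
$$\mathbb Ef(X_\tau)-u_0(x)=\int_0^\tau\mathbb E\big[(\mu(X_t,t)-\mu_0)\cdot\nabla u_t(X_t)\big]\,dt.$$
We have $\mathbb E\|\mu(X_t,t)-\mu_0\|\le C\tau^{1/\alpha}$. By (5), the right side is at most $C\Lambda\tau$ in absolute value. So one Euler step of length $\tau$ has total variation error at most $C\Lambda\tau$. By (5) again, Euler steps from $x$ and $x'$ differ by at most $C\Lambda\tau^{-1/\alpha}\|x-x'\|$ in total variation.

On a unit interval, run the sampler of Theorem 1 until time $1-\tau$ with Wasserstein error $\tau^{1+1/\alpha}$. Then take one Euler step. This costs $C(\kappa^2+\tau^{-(\alpha+1)/\beta})$ queries and has total variation error at most $C\Lambda\tau$.

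The bound is uniform in the starting point, so the errors add over the $T$ unit intervals. Take $\tau=c\varepsilon/(\Lambda T)$. ∎

## C Lower Bounds

### C.1 Proof of Theorem 2

Fix a smooth function $\psi$ supported in $(0,1)$ with integral one. For independent uniform signs $\omega_j$, let $\mu(x,t)=(f(t),0,\dots,0)$, where
$$f(t)=c_0(2n)^{-\beta}\sum_{j=0}^{2n-1}\omega_j\psi(2nt-j).$$
For small $c_0$, Assumption 1 holds. Put $I_f=\int_0^1f$.

Each query reveals at most one sign. Given the sampler's randomness and the revealed signs, $I_f$ is a constant plus a Rademacher sum $\zeta$. The standard deviation of $\zeta$ is at least $2r$, where $r=cn^{-\beta-1/2}$.

The Paley–Zygmund inequality gives $\mathbb P(|\zeta|\ge r)\ge3/16$. By symmetry, $\mathbb P(|a+\zeta|\ge r)\ge3/32$ for every $a$. Hence, for some choice of signs, the first output coordinate satisfies
$$\mathbb P\big(|\hat X^{(1)}-I_f|\ge r\big)\ge3/32.$$

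For the true solution, $\mathbb E|X_1^{(1)}-I_f|\le Cd^{-1/2}\le r/32$. Testing with $\min\{r,|x^{(1)}-I_f|\}$, which is $1$-Lipschitz and takes values in $[0,r]$, gives $\mathbb W_1\ge r/16$ and $\mathrm{TV}\ge1/16$. ∎

### C.2 Order Barrier (Proof of Theorem 3)

The hard SDE stores the second-moment matrix of a noise path in a hidden subspace. That matrix has many non-negligible eigenvalues, whereas $n$ queries give access only to matrices of rank at most $2n$.

**The instance.** Write the state as $(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $d_1=100n$ and $d_2$ chosen below. Let
$$\Sigma=\operatorname{diag}\big(I/(2d_1),\ I/(2d_2)\big).$$
By Doob's inequality conditional on $S$, there is $\rho=\rho(\alpha)$ such that the event $\mathcal G=\{\sup_{t\le1}|\sigma L_t|\le\rho\}$ has probability at least $0.99$.

Fix a smooth, compactly supported $\chi$ equal to one on $[0,\rho^2]$. Let $Q$ be a linear isometry from the symmetric $d_1\times d_1$ matrices, with the Frobenius norm, into $\mathbb R^{d_2}$. Define
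$$\mu_Q(x,y)=\big(0,\ c_0\,\chi(|x|^2)\,Q(xx^\top)\big).$$
The quadratic maps $|x|^2$ and $xx^\top$ have norm one. By the chain and product rules, Assumption 1 holds for some $c_0=c_0(\alpha,\beta)\le1$.

Let $(x_t,y_t)$ be the solution and put $H=\int_0^1x_tx_t^\top dt$. Let $z$ be the second block of $\sigma L_1$. On $\mathcal G$,
$$y_1=c_0Q(H)+z,\qquad|y_1|\le\rho+1.$$

**The matrix $H$ is far from low rank.** Divide $[0,1]$ into $J=6n$ equal intervals. Let $\psi_j$ equal $\pm\sqrt J$ on the two halves of the $j$th interval and zero elsewhere, and put $\zeta_j=\int\psi_j(t)x_t\,dt$. Bessel's inequality gives
$$H\succeq\sum_j\zeta_j\zeta_j^\top.$$

Since $\int\psi_j=0$, the vector $\zeta_j$ depends only on noise increments in its own interval. Given $S$, the $\zeta_j$ are therefore independent centered Gaussians with covariances
$$\theta_jJ^{-1-2/\alpha}I/(2d_1).$$
By self-similarity, the $\theta_j$ are i.i.d. copies of $\int_0^1\min(t,1-t)^2dS_t>0$.

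Choose $\theta_0\in(0,1]$ with $\mathbb P(\theta_j<\theta_0)\le0.01$. By Markov's inequality, at least $3n$ indices satisfy $\theta_j\ge\theta_0$ with probability at least $0.98$.

For a $p\times q$ standard Gaussian matrix with $p\ge q$, the least singular value is below $\sqrt p-\sqrt q-t$ with probability at most $e^{-t^2/2}$ [23]. Apply this, given $S$, to $3n$ such indices, with $p=d_1$ and $t=3\sqrt n$. With probability at least $0.95$, the event $\mathcal G$ holds and $H$ has at least $3n$ eigenvalues that are at least $\theta_0J^{-1-2/\alpha}/8$.

Let $\mathcal R$ be the set of symmetric matrices of rank at most $2n$. On this event, the Eckart–Young theorem gives
$$\operatorname{dist}(c_0H,\mathcal R)\ge2\delta,\qquad\delta:=\frac{c_0\theta_0\sqrt n}{16\,(6n)^{1+2/\alpha}}\le1.$$

**The test function.** Take $d_2=\lceil Kd_1^2/\delta^2\rceil$, where $K=K(\alpha)$ is large. Then $d\le Cn^{3+4/\alpha}$, and the condition number is $d_2/d_1\le Cn^{2+4/\alpha}$. Define the $1$-Lipschitz function
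$$\varphi_Q(y)=\min\big\{\delta,\ \operatorname{dist}(Q^*y,\mathcal R),\ (\rho+2-|y|)_+\big\}.$$
We have $\mathbb E|Q^*z|\le\mathbb ES_1^{1/2}\,d_1/\sqrt{d_2}\le\delta/100$, so $|Q^*z|\le\delta$ with probability at least $0.99$. Hence, for every $Q$,
$$\mathbb E\varphi_Q(y_1)\ge0.9\,\delta.\tag{6}$$

**The sampler stays close to low rank.** Choose $Q$ uniformly at random and condition on the sampler's internal randomness. After queries with first blocks $x^1,\dots,x^i$, reveal the restriction of $Q$ to
$$\mathcal V_i=\Big\{\sum_{j\le i}\big(x^jw_j^\top+w_j(x^j)^\top\big):w_j\in\mathbb R^{d_1}\Big\}.$$
This restriction determines the values and the full Jacobians at all those queries. Moreover, $\mathcal V_n\subset\mathcal R$.

Each $\mathcal V_{i+1}$ is determined by what has already been revealed. By induction and rotational invariance, the restriction of $Q$ to $\mathcal V_i^\perp$ is therefore conditionally uniform among isometries into $Q(\mathcal V_i)^\perp$.

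The second block $\hat y$ of the output is determined by the revealed information. Summing over an orthonormal basis of $\mathcal V_n^\perp$ gives
$$\mathbb E\big[\operatorname{dist}(Q^*\hat y,\mathcal V_n)^2\,\big|\,\text{revealed information}\big]\le\frac{d_1^2\,|\hat y|^2}{d_2-d_1^2}.$$
Since $\varphi_Q(\hat y)=0$ when $|\hat y|\ge\rho+2$, for large $K$ we obtain
$$\mathbb E\varphi_Q(\hat y)\le\frac{(\rho+2)d_1}{\sqrt{d_2-d_1^2}}\le0.1\,\delta.$$

This expectation is over both $Q$ and the sampler, so the inequality holds for some fixed $Q$. Together with (6), it gives
$$\mathbb W_1(\hat X,X_1)\ge0.8\,\delta=cn^{-1/2-2/\alpha}.\qquad∎$$
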